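# THE RESOLUTION NEEDED BY DISCRETIZED ESTIMATOR LEARNING AUTOMATA: SHARP BOUNDS AND AN INTEGRAL TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Discretized Estimator Algorithm (DEA) learns the best of $r$ actions from running estimates of their reward probabilities, taking steps whose size is set by a resolution $n$. Lanctôt and Oommen stated that every *moderate* and *monotone* DEA is ε-optimal, and conjectured that both properties are necessary. Their theorem does not say how large $n$ must be. We answer this question for a graded form of moderation, in which an action whose estimate trails by $x$ loses at most $1/rn$ per iteration, and at most $f(x)/rn$ on average. The original property is the case $f\equiv1$. If the best action leads by at least $h$, every such monotone DEA errs with probability at most $\delta$ once $n$ exceeds an absolute constant times

$$r\Big(\ln r\int_h^\infty \frac{f(x)}{x^3}\,dx+\ln\frac1\delta\;\sup_{x\ge h}\frac{f(x)}{x^2}\Big).$$

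For the worst member of the family this is sharp up to an absolute constant, provided that $h\le1/8$ and that $\delta$ is below both $1/r$ and an absolute constant. If $\int_0^1f(x)x^{-3}dx$ converges, one resolution therefore serves all stationary environments. If it diverges, every such DEA that is also *responsive* has worst-case error at least $1/2$ at every resolution. We also show that the necessity conjecture, as originally posed, is false.

## I. INTRODUCTION

### I.1 Learning Automata and Estimators

A learning automaton repeatedly chooses one of $r\ge2$ actions, receives a reward or a penalty, and revises the probabilities with which it will choose next [11]. Estimator algorithms, due to Thathachar and Sastry [14], base the revision on the observed reward frequencies. Lanctôt and Oommen [9] confined the probabilities to a finite grid and gave one convergence theorem for a whole family of such schemes. This paper strengthens that theorem.

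**Definition I.1** An *environment* is a vector $\mathbf D=(d_1,\dots,d_r)\in[0,1]^r$. The $k$th trial of action $i$ returns $X_{i,k}$, which is 1 (a reward) with probability $d_i$ and 0 otherwise. These variables are independent. If one action $b$ has the largest $d_i$, we put $h_i=d_b-d_i$ and call $\min_{i\ne b}h_i$ the *gap*.

Let $\bar X_{i,k}$ be the mean of $X_{i,1},\dots,X_{i,k}$. Each action is tried a fixed positive number of times before time 0. If $Z_i(t)$ counts all trials of $i$ before time $t$, the *estimate* and the *deficit* of $i$ are

$$d'_i(t)=\bar X_{i,Z_i(t)},\qquad g_i(t)=\max_jd'_j(t)-d'_i(t).$$

**Definition I.2** A *DEA* is a sequence of automata indexed by a resolution $n\ge1$. At time $t$ the automaton draws an action $\alpha(t)$ from $\mathbf P(t)=(p_1(t),\dots,p_r(t))$, where $p_i(0)=1/r$. It then forms $\mathbf P(t+1)$ by a rule that may use its observations and private random numbers. All $p_i(t)$ are multiples of a step $\Delta=1/N$, where the integer $N$ depends on $n$. The unit vectors are called *end states*.

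We write $\mathcal F_t$ for the history just before $\alpha(t)$ is drawn.

### I.2 Learning Criteria

For an environment with a unique best action, let $e_n(\mathbf D)=1-\Pr\{p_b(t)\to1\}$.

**Definition I.3** A DEA is *ε-optimal* if $e_n(\mathbf D)\to0$ as $n\to\infty$ for every such $\mathbf D$. It is *uniformly ε-optimal* if $\sup_{\mathbf D}e_n(\mathbf D)\to0$, with $r$ fixed.

If $e_n(\mathbf D)<\delta$, then with probability above $1-\delta$ we have $p_b(t)=1$ for all $t$ beyond a time depending on $n$, $\delta$ and $\mathbf D$. This gives the customary form of ε-optimality.

## II. DISCRETIZED AUTOMATA

### II.1 Existing Convergence Results

The Discrete Pursuit Algorithm (DPA) was introduced in [12]. Theorem 4.2 of [9] asserts ε-optimality for every DEA with two properties. *Moderation* means that no probability falls by more than $1/rn$ in one iteration. *Monotonicity* means that, for large $n$, an action whose estimate stays largest eventually takes all the probability.

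Martin and Tilak [10] found a gap in the proofs of [9] and [12], and in the finite-time analysis of Rajaraman and Sastry [13]. The estimates must be correctly ordered at all late times, but those proofs order them at one time only. Zhang et al. later gave a new proof for the DPA [16] and a finite-time analysis of it [15]. These results concern individual pursuit schemes, with a resolution that depends on the environment. We know of no published matching bounds for the family of [9].

Accuracy that does not depend on the gap is available by other means. Best-arm identification algorithms obtain it from confidence bounds [2, 8], and Ge et al. [4] proposed a Bayesian automaton that avoids tuning. Our question is when the structural properties of a DEA supply it.

### II.2 Motivation for a Graded Moderation

The TS Estimator (TSE) algorithm [14] scales each transfer of probability by a function of the difference between two estimates. Its discrete version in [9], the DTSE, does the same, and the simulations there show both schemes slowing down on harder problems. Moderation does not record this behaviour, so we add such a function to the definition.

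A *gauge* is a nondecreasing function $f:[0,\infty)\to[0,1]$ that is positive on $(0,\infty)$ and equals 1 on $[1,\infty)$. For $0\le h\le1$ put

$$J(h)=\int_h^\infty\frac{f(x)}{x^3}\,dx,\qquad K(h)=\sup_{x\ge h,\;x>0}\frac{f(x)}{x^2},\qquad \Psi=r\Big(J(h)\ln r+K(h)\ln\frac1\delta\Big).$$

Since $f$ is nondecreasing, $1\le K(h)\le2J(h)$.

The integral has a classical origin. A running mean spends on the order of $x^{-2}$ trials at distance more than $x$ from its limit (Heyde [6]). Errors of size $x$ can therefore cost the best action an amount proportional to $f(x)/x^2$. Up to constants, $J$ adds these costs over dyadic scales, while $K$ is the largest of them.

Theorems 4.2 and 4.3 identify $\Psi$ as the resolution that the family needs, in the range stated in the abstract. Theorem 4.4 shows that, for an individual responsive scheme, uniform ε-optimality requires $J(0)<\infty$.

## III. DISCRETE ESTIMATOR ALGORITHMS

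### III.1 Three Properties

Each property is required for all $n$ and all $\mathbf D\in[0,1]^r$. Let $\ell_i(t)=rn\,(p_i(t)-p_i(t+1))^+$.

**Property 1:** A DEA is *$f$-moderate* if, for all $i$ and $t$,

- (a) $\mathbf E[\ell_i(t)\mid\mathcal F_t]\le f(g_i(t))$, and
- (b) $\ell_i(t)\le1$.

For $f\equiv1$ this is the moderation of [9].

**Property 2:** A DEA is *monotone* if, for all $m$ and $t_0$, we have $p_m(t)\to1$ almost surely on the event

$$p_m(t_0)>0,\qquad \inf_{t\ge t_0}\big(d'_m(t)-\max_{j\ne m}d'_j(t)\big)>0 .$$

In [9] the lead need only be strict, and the condition $p_m(t_0)>0$ is replaced by the condition that $n$ be large given $t_0$. We prove ε-optimality under that wording too.

The third property is used only for the converse in Theorem 4.4.

**Property 3:** A DEA is *$f$-responsive* if its end states are absorbing and:

- (a) the update at time $t$ does not use the response received at time $t$;
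- (b) $p_i$ rises at time $t$ only if some $j$ has $p_j(t)>0$ and $d'_j(t)<d'_i(t)$;
- (c) for some $\kappa=\kappa(n)\in(0,1]$, whenever $p_i(t),p_j(t)>0$ and $d'_j(t)<d'_i(t)$,
$$\Pr\{p_j(t+1)<p_j(t)\mid\mathcal F_t\}\ge\kappa f\big(d'_i(t)-d'_j(t)\big).$$

### III.2 The Discrete TSE Algorithm

We follow the pseudocode of [9], with absorbing end states and with $\theta$ a multiple of $r-1$. In [9], Rnd rounds upward. We also consider standard *unbiased rounding*, in which $\mathrm{Rnd}(z)$ is $\lfloor z\rfloor+1$ with probability $z-\lfloor z\rfloor$, and $\lfloor z\rfloor$ otherwise.

```
ALGORITHM DTSE
Parameters
    f : a gauge.   θ : a positive multiple of r-1.   Δ = 1/(r n θ).
Method
    Set p_i = 1/r and take the initial trials of every action.
    Repeat until P is an end state
        Step 1 : Draw an action i from P.
        Step 2 : For each j ≠ i, largest estimate first, with x = |d'_i - d'_j|
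                    If d'_j < d'_i, move Rnd(θ f(x)) steps from j to i.
                    If d'_j > d'_i, move Rnd(θ f(x)/(r-1)) steps from i to j.
                 A donor with too few steps gives what it has.
        Step 3 : Update d'_i with the response.
    EndRepeat
END ALGORITHM DTSE
```

**Lemma 3.1** With unbiased rounding, the DTSE is $f$-moderate, monotone and $f$-responsive. With upward rounding, the same holds for the gauge $\tilde f=\min\{1,f+(r-1)/\theta\}$.

**Proof:** A loss of $\theta$ steps equals $1/rn$. An action that was not drawn makes at most one transfer, of at most $\theta$ steps. The drawn action makes at most $r-1$ transfers, of at most $\theta/(r-1)$ steps each. Before rounding, action $j$ gives at most $\theta f(g_j(t))$ steps in either case. Unbiased rounding preserves the mean, and upward rounding adds at most $r-1$ steps. This proves Property 1.

Properties 3(a) and 3(b) can be read from Step 2. For 3(c), action $i$ is drawn with probability at least $\Delta$. Action $j$ then loses a step with probability at least $f(x)$ under unbiased rounding, and surely under upward rounding. So $\kappa=\Delta$ will do.

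Finally, while $m$ leads by at least $x>0$, $p_m$ cannot fall. If $0<p_m<1$, it rises with conditional probability at least $\Delta f(x)$. The conditional Borel–Cantelli lemma gives Property 2. ∎

## IV. CONVERGENCE

We use two standard maximal forms of Hoeffding's inequality [7]. For independent Bernoulli variables of mean $d$,

$$\Pr\Big\{\max_{l\le k}\Big|\sum_{s\le l}(X_s-d)\Big|\ge v\sqrt k\Big\}\le2e^{-2v^2},\tag{4.1}$$

$$\Pr\{\bar X_l\ge d+x\text{ for some }l\ge k\}\le e^{-2kx^2}.\tag{4.2}$$

The second also holds for downward deviations. We also use Ville's inequality: a nonnegative supermartingale that starts at 1 ever exceeds $e^y$ with probability at most $e^{-y}$. The other martingale facts and zero–one laws that we use are in [1].

### IV.1 A Sufficient Resolution

The first lemma bounds the total cost of estimation errors. It involves the rewards alone, and so it applies to all automata at once. Put

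$$\eta(k)=\max_i\sup_{l\ge k}|\bar X_{i,l}-d_i|.$$

Fix $h\in(0,1]$, write $J=J(h)$ and $K=K(h)$, and let $F(x)=f(x)\mathbf 1\{x\ge h\}$.

**Lemma 4.1** Let $S=\sum_{k\ge1}F(5\eta(k))$ and $C_1=3\cdot70^2$. For every $y>0$,

$$\Pr\{S>C_1(2J\ln 2r+8J+Ky)\}\le e^{-y}.$$

**Proof:** For $l\ge0$ let

$$V_l=2^{-l/2}\max_i\;\max_{2^l\le k<2^{l+1}}\Big|\sum_{s=2^l}^k(X_{i,s}-d_i)\Big|.$$

These variables are independent. Let $w(s)=\min\{1,s^{-3/4}\}$, so that $\int_0^\infty w^2=3$. Then

$$|\bar X_{i,k}-d_i|\le\sum_{l:\,2^l\le k}(2^l/k)^{1/4}\,2^{-l/2}V_l\,w(k/2^l)\le6.3\,\sup_l2^{-l/2}V_l\,w(k/2^l).$$

The right side is nonincreasing in $k$, so it also bounds $\eta(k)$. Hence for each $k$ some $l$ satisfies $5\eta(k)\le35\cdot2^{-l/2}V_l\,w(k/2^l)$. Apply $F$, sum over $l$, and bound the sum over $k$ by an integral. This gives

$$S\le\sum_{l\ge0}\Gamma_l(V_l/2),\qquad \Gamma_l(v)=2^l\int_0^\infty F\big(70\cdot2^{-l/2}v\,w(s)\big)\,ds .$$

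We have $F(z)\le Kz^2$. Since $F$ is nondecreasing, we also have $F(z)/z^2\le4\int_z^{\sqrt2z}F(u)u^{-3}du$, and so $\sum_l2^lF(2^{-l/2}x)\le4Jx^2$ for every $x\ge0$. Therefore

$$\Gamma_l(v)\le C_1Kv^2,\qquad\sum_l\Gamma_l(v)\le4C_1Jv^2.\tag{4.3}$$

Let $v_0^2=\frac12\ln2r$ and $W_l=(V_l-v_0)^+$. Because $V_l/2\le\max\{v_0,W_l\}$,

$$S\le2C_1J\ln2r+\sum_l\Gamma_l(W_l).$$

By (4.1), each $W_l$ is stochastically dominated by a variable $W\ge0$ with $\Pr\{W>v\}=e^{-2v^2}$. This variable satisfies $\mathbf E[W^2e^{W^2}]=2$. Take $\lambda=1/(C_1K)$. Independence, the inequality $e^z\le1+ze^z$ and (4.3) give

$$\ln\mathbf E\exp\Big(\lambda\sum_l\Gamma_l(W_l)\Big)\le\lambda\sum_l\mathbf E\big[\Gamma_l(W)e^{W^2}\big]\le8\lambda C_1J.$$

Markov's inequality completes the proof. ∎

We next show that moderation alone puts the best estimate permanently in the lead.

**Theorem 4.1**

There is an absolute constant $C$ with the following property. Let a DEA be $f$-moderate, let the gap be at least $h>0$, and let $0<\delta<1$. If $n\ge C\Psi$, then with probability at least $1-\delta$ there is a time $\tau\le t^*=\lceil Crh^{-2}\ln(r/\delta)\rceil$ such that

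$$p_b(\tau)\ge\frac1{2r},\qquad d'_b(t)>d'_j(t)+\frac h3\quad\text{for all }j\ne b\text{ and }t\ge\tau .$$

If only Property 1(a) is assumed, the same holds for $n\ge C\Psi r/\delta$.

**Proof:** Put $y=\ln(4r/\delta)$ and $k_1=\lceil9y/h^2\rceil$. Let $S^*$ be the bound in Lemma 4.1, and let $B=4rS^*+4ry+1$. Since $1\le K\le2J$, $B$ is at most an absolute constant times $\Psi$. Consider four events.

- (I) $Z_i(t)\ge\frac12\sum_{s<t}p_i(s)-y$ for all $i,t$.
- (II) For all $i,t$: if $\sum_{s<t}f(g_i(s))\le B$, then $\sum_{s<t}\ell_i(s)\le n/2$.
- (III) $S\le S^*$.
- (IV) $\eta(k_1)<h/3$.

Each fails with probability at most $\delta/4$. For (III) and (IV) this follows from Lemma 4.1 and (4.2). For (I), apply Ville's inequality to $\exp\sum_{s<t}\big(p_i(s)/2-\mathbf 1\{\alpha(s)=i\}\big)$.

For (II), Property 1 makes $\exp\sum_{s<t}\big(\ell_i(s)-2f(g_i(s))\big)$ a supermartingale, so $n\ge4B+2y$ suffices. Under 1(a) alone, the variable $\sum_s\ell_i(s)\mathbf 1\{\sum_{u\le s}f(g_i(u))\le B\}$ has mean at most $B$. By Markov's inequality, $n\ge8rB/\delta$ then suffices.

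Assume that all four events hold. The rest of the argument is deterministic. Define

$$k(t)=\max\{1,\lceil t/(4r)-y\rceil\},\qquad\eta_t=\eta(k(t)),$$

and let $\tau_i$ be the first $t$ with $3\eta_t<\max\{h_i,h\}$. By (IV), $\tau_i\le\tau_b\le\lceil4r(k_1+y)\rceil\le t^*$.

We claim that $p_i(t)\ge1/(2r)$ whenever $t\le\tau_i$. Suppose that this holds for all actions at all times before $t$. By (I), $Z_j(s)\ge k(\min\{s,\tau_j\})$ for all $j$ and all $s\le t$. For such $s$, therefore,

$$|d'_j(s)-d_j|\le\eta_s\ \text{ if }s\le\tau_j,\qquad|d'_j(s)-d_j|<\tfrac13\max\{h_j,h\}\ \text{ if }s\ge\tau_j.\tag{4.4}$$

Let $s<t\le\tau_i$. Then $s<\tau_b$, so (4.4) shows that every estimate at time $s$ is at most $d_b+\eta_s$. Also $d'_i(s)\ge d_b-h_i-\eta_s\ge d_b-4\eta_s$. Thus $g_i(s)\le5\eta_s$. Since $5\eta_s\ge h$, we obtain $f(g_i(s))\le F(5\eta_s)$.

The function $k(\cdot)$ takes each value above 1 exactly $4r$ times, and the value 1 at most $4r+4ry+1$ times. Hence $\sum_{s<t}f(g_i(s))\le B$. By (II), action $i$ has lost at most $1/(2r)$ in total, and the claim follows by induction.

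Consequently (4.4) holds for all $s$, and $\tau=\tau_b$ has the required properties. ∎

**Theorem 4.2**

For every $f$-moderate monotone DEA and every environment with gap at least $h>0$,

$$e_n(\mathbf D)\le r^{J(h)/K(h)}\exp\Big(-\frac{n}{CrK(h)}\Big).\tag{4.5}$$

Equivalently, $n\ge C\Psi$ implies $e_n(\mathbf D)\le\delta$. If $J(0)<\infty$, then (4.5) holds with $h=0$ in every environment that has a unique best action.

Moreover, Property 1(a) together with monotonicity, in our wording or that of [9], implies ε-optimality.

**Proof:** Apply Property 2 at the time $\tau$ of Theorem 4.1. This gives (4.5), and it gives ε-optimality under 1(a). For the case $h=0$, note that $J(h)\le J(0)$ and $K(h)\le K(0)\le2J(0)$. For the wording of [9], note that $t^*$ does not depend on $n$, and apply that wording with $t_0=t^*$. ∎

### IV.2 The Resolution Cannot Be Lowered

Both converse results depend on long stretches of misleading rewards. A standard change of measure supplies them. Let $c_1=252$.

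**Lemma 4.2** Let $\bar X_l$ be the running means of independent Bernoulli variables of mean $d$. Suppose that $|d-\frac12|\le x\le\frac18$ and $|q-\frac12|\le4x$. For all integers $k\ge x^{-2}$ and $R\ge1$,

$$\Pr\{|\bar X_l-q|<x\text{ for }k\le l\le Rk\}\ge e^{-c_1Rkx^2}.$$

**Proof:** Call the event $G$. If the mean were $q$, (4.2) would give $G$ probability at least $1-2e^{-2}>\frac12$. For $Rk$ trials, the relative entropy of mean $q$ with respect to mean $d$ is at most $Rk(q-d)^2/(d(1-d))\le125Rkx^2$. The data-processing inequality now gives $\frac12\ln(1/\Pr G)\le125Rkx^2+\ln2$. ∎

We also need an elementary fact. If finitely many events $A_m$ each have probability at least $\rho$, and $a_m\ge0$, then

$$\Pr\Big\{\sum a_m\mathbf 1_{A_m}\ge\frac\rho2\sum a_m\Big\}\ge\frac\rho2.\tag{4.6}$$

Indeed, the random sum is at most $\sum a_m$ and has mean at least $\rho\sum a_m$. From now on $a_m=4^mf(2^{-m})$, so that

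$$\int_{2^{-m-1}}^{2^{-m}}f(x)x^{-3}dx\le\tfrac32a_m.\tag{4.7}$$

**Theorem 4.3**

There are absolute constants $c,\delta_0>0$ with the following property. Let $f$ be any gauge, $r\ge2$, $0<h\le1/8$ and $0<\delta\le\min\{\delta_0,1/r\}$. Then some $f$-moderate monotone DEA, in some environment with gap $h$, has $e_n>\delta$ for every $n\le c\Psi$.

**Proof:** Take $d_1=\frac12+h$ and $d_j=\frac12$ for $j\ge2$. Use one initial trial per action and $\Delta=1/rn$. The automaton has two phases.

- Before a time $T_n$: if $p_1(t)>0$ and $g_1(t)>0$, action 1 gives one step to action 2 with probability $f(g_1(t))$.
- From $T_n$ on: let $m$ have the largest estimate among the actions of positive probability. Each such action $i$ with a smaller estimate gives one step to $m$ with probability $f(d'_m-d'_i)$.

This DEA is $f$-moderate, and it is monotone by the argument of Lemma 3.1. It never revives an action of probability zero. Let the first phase run forever, let $\mathcal N$ be the event that $p_1$ never reaches zero, and put $Q=1-\Pr\mathcal N$. It suffices to prove $Q>\delta$, because a large finite $T_n$ then gives $e_n>\delta$.

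Generate the choices from independent uniform variables $U_t$. Choose action 1 if $U_t<p_1(t)$, action 2 if $p_1(t)\le U_t<2/r$, and action $j\ge3$ if $(j-1)/r\le U_t<j/r$.

Let $\varphi(t)=f(g_1(t))\mathbf 1\{g_1(t)>0,\,p_1(t)>0\}$. For $\pi>0$ put

$$Y_\pi=\sum_t\varphi(t)+\frac1\pi\sum_t\varphi(t)\,\mathbf 1\{\alpha(t)=1,\ p_1(t)\le\pi\}.$$

Condition on the whole reward array $X$. The first sum has the same mean as the number of steps lost by action 1, which is at most $n$. The mean of the second term is no larger. Hence

$$\mathbf E[Y_\pi\mid X]\le2n.\tag{4.8}$$

For $h\le x\le\frac18$ and an integer $k\ge x^{-2}$, let $G(x,k)$ be the event that

- $\bar X_{1,l}\le\frac12-2x$ for $k\le l\le2k$;
- $\bar X_{1,l}\le\frac12+2x$ for all $l\ge k$;
- $\bar X_{2,l}\ge\frac12-x$ for all $l\ge k$.

The first two conditions are decreasing events in the rewards of action 1, so they are positively correlated by Harris's inequality [5]. The third is independent of them. Lemma 4.2 and (4.2) give

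$$\Pr G(x,k)\ge\tfrac12e^{-2c_1kx^2}.$$

Let $H(k)$ be the event that the $U_t$ visit $[1/r,2/r)$ for the $(k-1)$th time before they visit $[0,1/r)$ for the $(k-1)$th time. It has probability $\frac12$ and is independent of $X$. On $H(k)$, $Z_1(t)\ge k$ implies $Z_2(t)\ge k$. On $\mathcal N$, action 1 is almost surely chosen infinitely often. Thus, on $\mathcal N\cap G(x,k)\cap H(k)$,

$$\varphi(t)\ge f(x)\ \text{ at each of the $k$ times with }\alpha(t)=1,\ k\le Z_1(t)<2k.\tag{4.9}$$

Let $J'$ and $K'$ be defined like $J(h)$ and $K(h)$, with $x$ restricted to $[h,\frac18]$. Then $J(h)\le J'+32$ and $K(h)\le K'+64$. Since $\ln r\le\ln(1/\delta)$, the assumption $n\le c\Psi$ puts us in one of three cases. In each, $c$ and $\delta_0$ are taken sufficiently small.

*Case 1: $n\le288\,c\,r\ln(1/\delta)$.* With probability at least $3/16$, $X_{1,1}=0$ and $X_{2,1}=1$. Each iteration rewards action 1 or penalizes action 2 with conditional probability at most $5/(4r)$. If neither happens in the first $n$ iterations, then $g_1=1$ throughout and $p_1(n)=0$. So $Q\ge\frac3{16}e^{-5n/(2r)}>\delta$.

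*Case 2: $n\le3crK'\ln(1/\delta)$.* Choose $x\in[h,\frac18]$ with $f(x)/x^2\ge K'/2$, and let $k=\lceil x^{-2}\ln(1/\delta)/(8c_1)\rceil$. Then $\Pr G(x,k)\ge\sqrt\delta/2$. By (4.9), $Y_{1/r}\ge rkf(x)\ge8n$ on $\mathcal N\cap G(x,k)\cap H(k)$. Given any $X$ in $G(x,k)$, (4.8) shows that $\mathcal N\cap H(k)$ has probability at most $\frac14$. Hence $\mathcal N$ fails with conditional probability at least $\frac14$, and $Q\ge\sqrt\delta/8>\delta$.

*Case 3: $n\le3crJ'\ln r$.* Let $m$ range over the integers with $h\le2^{-m}\le\frac18$. By (4.7), $\sum a_m\ge\frac23J'$. Call $r$ *large* if $r\ge2+e^{8c_1}$. Put $L=\lfloor\ln(r-2)/(8c_1)\rfloor$ for large $r$, and $L=1$ otherwise. In both cases $L$ is at least an absolute constant times $\ln r$.

Set $\pi=1/(rL)$ and $t_m=2rL4^m$. Let $A_m$ be the event $G(2^{-m},4^m)\cap H(4^m)$, with the following requirements added when $r$ is large:

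- (i) some $j\ge3$ has $\bar X_{j,l}\ge\frac12+3\cdot2^{-m}$ for $L4^m\le l\le8L4^m$;
- (ii) the least such $j$ has $Z_j(t_m)\ge L4^m$ and $Z_j(2t_m)\le8L4^m$;
- (iii) at least $4^m$ of the $U_t$ with $t<t_m$ are below $\pi$.

By Lemma 4.2, each $j\ge3$ satisfies the condition in (i) with probability at least $e^{-8c_1L}\ge1/(r-2)$. So (i) has probability at least $\frac12$, independently of $G(2^{-m},4^m)$. Given $X$, conditions (ii) and (iii) concern binomial counts of the $U_t$, with means $2L4^m$, $4L4^m$ and $2\cdot4^m$. Since $4^m\ge64$, Chebyshev's inequality bounds their total failure probability by $\frac14$. Thus, for every $r$, $\Pr A_m\ge\rho:=e^{-2c_1}/16$.

We claim that on $\mathcal N$,

$$Y_\pi\ge rL\sum a_m\mathbf 1_{A_m}.\tag{4.10}$$

If $r$ is not large, this follows from (4.9). Suppose that $r$ is large and $A_m$ holds.

- If $Z_1(t_m)\ge4^m$, then $g_1(t)\ge2^{-m}$ for $t_m\le t<2t_m$. These times contribute at least $2rLa_m$ to the first term of $Y_\pi$.
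- Otherwise, (iii) shows that $p_1$ fell below $\pi$ before $t_m$, and it stays there. The times in (4.9) all come later, so they contribute at least $rLa_m$ to the second term.

Different values of $m$ use disjoint ranges of $t$ in the first term and disjoint ranges of $Z_1$ in the second. This proves (4.10). Finally, (4.6) and (4.8) give

$$Q\ge\frac\rho2-\frac{4n}{\rho\,rL\sum a_m}\ge\frac\rho4>\delta.\qquad∎$$

### IV.3 Necessity of the Integral Test

Theorem 4.3 uses an automaton built to do badly. The next theorem applies to every responsive scheme, including those that treat the actions symmetrically.

**Theorem 4.4**

If a DEA is $f$-moderate and $f$-responsive, and $J(0)=\infty$, then $\sup_{\mathbf D}e_n(\mathbf D)\ge\frac12$ for every $n$.

**Proof:** Fix $n$, and run the automaton in $\mathbf D^0=(\frac12,\frac12,0,\dots,0)$. We show that it reaches an end state almost surely, although actions 1 and 2 are tied. Constants in this proof may depend on the automaton, $n$, $r$ and $f$.

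*Step 1: reduction to two actions.* Call a time $t$ *regular* if $p_1(t)+p_2(t)=1$ and, for $i=1,2$, $p_i(t)>0$ and $t/(2N)\le Z_i(t)\le2t$.

An action $j\ge3$ has estimate 0, so by 3(b) it never gains. Thus one of actions 1 and 2 is chosen infinitely often, and its estimate tends to $\frac12$. By 3(c) and the conditional Borel–Cantelli lemma, every $p_j$ with $j\ge3$ reaches zero.

If no end state is reached, then $p_1,p_2\ge1/N$ from some time on. By the martingale strong law, all late times are then regular. It therefore suffices to show that, almost surely, infinitely many times are irregular.

*Step 2: misleading rewards recur.* For $m\ge3$, let $A_m$ now be the event that

$$\bar X_{1,l}\le\tfrac12-2\cdot2^{-m}\ \text{ for }4^m\le l\le16N4^m,\qquad\bar X_{2,l}\ge\tfrac12-2^{-m}\ \text{ for }l\ge4^m.$$

By Lemma 4.2 and (4.2), $\Pr A_m\ge\rho$ for some $\rho>0$ independent of $m$. Put $u_m=4^mf(2\eta(4^m))$. Call a finite interval $M$ of integers *good* if

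$$\sum_{m\in M}a_m\mathbf 1_{A_m}\ge c_2\qquad\text{and}\qquad\sum_{m\in M}u_m\mathbf 1_{A_m^c}\le C_2 .$$

We claim that, for suitable $c_2,C_2>0$, there is an infinite sequence of disjoint intervals, each good with probability at least $\rho/4$. If $\limsup a_m>0$, take singletons with $a_m\ge c_2$.

Otherwise $f(0)=0$ and $a^*=\sup_{m\in\mathbb Z}a_m$ is finite. By (4.7), $\sum_{m\ge3}a_m=\infty$, so there are infinitely many disjoint intervals with $1\le\sum_Ma_m\le2$. For an integer $j$, the event $2^{j-m-1}<2\eta(4^m)\le2^{j-m}$ implies $u_m\le4^ja_{m-j}$. By (4.2), it has probability at most $2re^{-4^j/8}$. Hence

$$\mathbf E\sum_{m\in M}u_m\le2r\sum_{j\in\mathbb Z}4^je^{-4^j/8}\,(2+|j|a^*).$$

This bound is finite and independent of $M$. Markov's inequality and (4.6) prove the claim.

By Fatou's lemma, infinitely many of the intervals are good with probability at least $\rho/4$. That event is unchanged by finite permutations of the pairs $(X_{1,k},X_{2,k})$. By the Hewitt–Savage zero–one law, it has probability one.

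*Step 3: good intervals produce irregular times.* Condition on a reward array with infinitely many good intervals. By 3(a), this does not alter the conditional law of $\mathbf P(t+1)$ given $\mathcal F_t$. Generate $p_1(t+1)$ by applying its conditional quantile function to a fresh uniform variable $U_t$.

Let $I_m=[2N4^m,8N4^m)$. These intervals of time are adjacent. At a regular $t\in I_m$, both $Z_1(t)$ and $Z_2(t)$ lie in $[4^m,16N4^m]$, and the following statements hold.

- If $A_m$ holds, then $d'_2(t)-d'_1(t)\ge2^{-m}$. By 3(b), $p_1$ cannot rise. By 3(c), it falls if $U_t<\kappa a_m4^{-m}$.
- In any case, a rise of $p_1$ requires $\ell_2(t)\ge1/N$, while $g_2(t)\le2\eta(4^m)$. By 1(a), $p_1$ does not rise if $U_t<1-Nu_m4^{-m}$.

For a good $M$, consider the times $t\in I_m$ with $m\in M$. Let $E_M$ be the event that the second inequality on $U_t$ holds at every such time for which $A_m$ fails, and that the first holds at $N$ or more such times for which $A_m$ holds.

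For all but finitely many good $M$, we have $Nu_m4^{-m}\le\frac12$ whenever $m\in M$ and $A_m$ fails. The first requirement of $E_M$ then has probability at least $e^{-12N^2C_2}$. For the second, divide the times into residue classes modulo $N$. Each class contains a success with probability at least $1-e^{-6\kappa c_2}$. The two requirements involve disjoint times, so

$$\Pr\{E_M\mid X\}\ge e^{-12N^2C_2}\,(1-e^{-6\kappa c_2})^N>0 .$$

The events $E_M$ are conditionally independent, so infinitely many of them occur.

Suppose that $E_M$ occurs and all times in $\bigcup_{m\in M}I_m$ are regular. Then $p_1$ starts below 1 and falls $N$ times, by at least $1/N$ each time, without rising. This is impossible. Hence infinitely many times are irregular, and an end state is reached almost surely.

*Step 4: breaking the tie.* For some $i\in\{1,2\}$, the end state of action $i$ is reached with probability at most $\frac12$. Given $\epsilon>0$, choose $T$ so that a different end state is reached by time $T$ with probability above $\frac12-\epsilon$. This event involves finitely many rewards, so its probability is continuous in $\mathbf D$. Raising $d_i$ slightly makes $i$ the unique best action and leaves $e_n>\frac12-\epsilon$. ∎

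**Corollary 4.1** An $f$-moderate, monotone and $f$-responsive DEA is uniformly ε-optimal if and only if

$$\int_0^1\frac{f(x)}{x^3}\,dx<\infty.$$

In particular, the DTSE of Section III.2 with unbiased rounding and $f(x)=x^\gamma$ on $[0,1]$ is uniformly ε-optimal exactly when $\gamma>2$. With upward rounding and fixed $\theta$, its worst-case error is at least $\frac12$ for every gauge and every $n$.

**Proof:** Combine Theorems 4.2 and 4.4 with Lemma 3.1. The integral diverges for $\tilde f$ because $\tilde f(0)>0$. ∎

## V. DISCUSSION

### V.1 Resolution and Accuracy

Table 1 evaluates $\Psi$ for several gauges, in the range covered by Theorem 4.3. Its first row is the family of [9]. The implied constants may depend on $\gamma$.

**Table 1. The Resolution Needed by the Family of $f$-Moderate Monotone DEAs**

| $f(x)$ on $(0,1]$ | Order of the resolution | Bounded as $h\to0$ |
|---|---|---|
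| $1$ | $rh^{-2}\ln(r/\delta)$ | No |
| $x^\gamma,\ 0<\gamma<2$ | $rh^{\gamma-2}\ln(r/\delta)$ | No |
| $x^2$ | $r\big(\ln r\,\ln(1/h)+\ln(1/\delta)\big)$ | No |
| $x^2/\ln^2(e/x)$ | $r\ln(r/\delta)$ | Yes |
| $x^\gamma,\ \gamma>2$ | $r\ln(r/\delta)$ | Yes |

### V.2 Rate of Convergence

Consider the DTSE with unbiased rounding and $n\ge C\Psi$. On the event of Theorem 4.1, $p_b$ is at least $1/(2r)$ and nondecreasing from $t^*$ on. Until it reaches 1, it rises with conditional probability at least $f(h/3)/(2r)$, and it can rise at most $N$ times. Apply to these rises the supermartingale used for (I), started at $t^*$. With probability at least $1-2\delta$, the correct end state is reached by time

$$t^*+\frac{4r\,(N+\ln(1/\delta))}{f(h/3)}.$$

For $f(x)=x^2/\ln^2(e/x)$, one value of $n$ serves all gaps. With $r$, $n$, $\theta$ and $\delta$ fixed, the time is then $O(h^{-2}\ln^2(e/h))$. Algorithms that use the trial counts to form confidence bounds attain $h^{-2}\ln\ln(1/h)$ [8], the order of Farrell's lower bound [3]. We claim no improvement on their speed.

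### V.3 The Conjecture of Lanctôt and Oommen

Neither of the original properties is necessary for ε-optimality. Consider an automaton that samples uniformly and, with probability $1/rn$ at each iteration, jumps permanently to the end state of an action with the largest estimate. It satisfies 1(a) with $f\equiv1$ and is monotone, so it is ε-optimal by Theorem 4.2. It is not moderate for any $n>1$, since the jump lowers probabilities by $1/r$.

Now let the automaton decide at the outset, with probability $1/n$, never to jump. Its error grows by at most $1/n$, so it remains ε-optimal. When it never jumps, the best action eventually leads forever while $p_b$ stays at $1/r$. The modified scheme thus has neither property. Corollary 4.1 shows that a necessity statement does hold for responsive schemes, once moderation is graded and accuracy is required uniformly.

## VI. CONCLUSION

We have replaced the qualitative convergence theorem for discretized estimator algorithms by an exponential error bound that holds for the whole family. For small gaps and small error probabilities, the resulting resolution is sharp for that family in the number of actions, the gap, the confidence and the gauge. For responsive schemes, a single integral separates a worst-case error that decays exponentially in $n$ from one that never falls below $1/2$.

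Our constants are large and we report no simulations, so the bounds describe orders of growth and are not practical settings for $n$. We also leave open whether Theorem 4.4 holds when the end states are not absorbing.
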